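# The Exact Price of Online Sample Splitting for Competing-Bid Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-sample estimators of the competing bid distribution in contextual first-price auctions need a training set that contains at most a fraction $p$ of past impressions and retains a fraction $c$ of their ridge covariance in every direction. Existing constructions use either the Kadison–Singer theorem or coin flips with a ridge that grows with the dimension. We ask how large the ridge must be if each impression is assigned irrevocably on arrival, and determine the answer exactly. The smallest ridge that works in all dimensions is

$$\lambda_{\rm on}=\frac{p-c}{p(1-c)\left(e^{\mathrm{kl}(p,c)/p}-1\right)},$$

where $\mathrm{kl}$ is the binary relative entropy. A deterministic rule attains it with $O(d^2)$ operations per round. The matching lower bound comes from a configuration of eigenvalues that moves as a traveling wave under rank-one updates. We also show that the optimal ridge in hindsight is $\lambda_{\rm off}=c/(p-c)$. On contexts fixed in advance, a randomized online rule attains this value if the training size may fluctuate like a binomial count. For half-samples, deciding online under a hard size limit costs exactly a factor of two.

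## 1. Introduction

A bidder in a **First-Price Auction (FPA)** needs the distribution of the highest competing bid in order to shade its own. A common model is $m_t=\phi_\star^\top x_t+\xi_t$, where $x_t\in\mathbb R^d$ describes the impression and $\xi_t$ is noise. Wen et al. (2025) and Hu et al. (2026) learn this model by **sample splitting**. A training set $S$ is used to fit $\phi_\star$, and the remaining impressions supply residuals for the distribution of $\xi_t$.

The two parts have different needs. The residual set only has to be large, whereas the training set has to be informative in every direction. Wen et al. (2025) use the Kadison–Singer theorem (Marcus et al., 2015) to show that some half of the data satisfies

$$18I+\sum_{s\in S}x_sx_s^\top\succeq\frac19\Big(18I+\sum_s x_sx_s^\top\Big).$$

Hu et al. (2026) obtain an efficient substitute from fair coins, at the cost of a failure probability $\delta$ and a ridge of $16\log(d/\delta)$. Both constructions split the whole history anew in each round. Impressions arrive in a stream, so we ask: *How much regularization is needed if each impression is assigned once, on arrival?*

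**Challenges.** Coin flips cannot work with a dimension-free ridge, because among many orthogonal directions some will lose all of their samples. Kadison–Singer algorithms avoid this, but they see all the vectors before deciding. Lower bounds face a different obstacle. The size limit is shared across directions, so a rule can save on easy impressions and spend the savings on hard ones. An optimal adversary must leave essentially nothing to save.

**Our Contributions.**

- **An Optimal Deterministic Rule:** Thresholding a single score maintains both requirements at all times, on every sequence, with ridge $\lambda_{\rm on}$. In the display above, the ridge $18$ can be lowered to $4/7$, or the fraction $1/9$ raised to $9/20$.

- **An Exactly Matching Lower Bound:** For every $0<c<p<1$, no smaller ridge works. A version of the bound holds for randomized rules on i.i.d. contexts from a known distribution.

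- **The Hindsight Optimum, Attained Online:** Using the same score as a probability attains $\lambda_{\rm off}$, which no offline method can improve. The spectral guarantee holds surely, and the training size obeys the same Chernoff upper bounds as independent coins.

### 1.1. Related Work

**Sample Splitting in Auctions:** Our question comes from Lemmas 3.1, 3.2 and D.8 of Hu et al. (2026), the first and last of which are due to Wen et al. (2025). Statement numbers refer to the conference-format version of that paper. Its longer arXiv version uses predictable residuals instead of a split, and obtains a uniform confidence band instead of a Bernstein-type one.

**Offline Spectral Selection:** Kadison–Singer partitions can now be found in polynomial time (Ezeunala & Jiang, 2026; Kathuria, 2026; Jadbabaie et al., 2026). They control both parts of the split, but they are offline. For one-sided selection, descendants of the barrier method of Batson et al. (2012) already give efficient offline algorithms (Allen-Zhu et al., 2021; Bartel et al., 2023). Offline existence at $\lambda_{\rm off}$ is close to restricted invertibility bounds such as that of Ravichandran (2020). Our contribution there is to attain the optimal constant online.

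**Online Spectral Sampling:** The closest algorithmic work is by Cohen et al. (2016), who run a randomized barrier method online. Our randomized analysis builds on their observation that the expected inverse of a barrier matrix can be kept from growing. Goranci et al. (2026) handle adaptive inputs with logarithmic overhead. Both papers reweight the selected rows and seek two-sided approximations, while our selection is unweighted and one-sided. The closest lower bound is by Srivastava & Trevisan (2018), whose adversary for online weighted sparsification also controls a characteristic polynomial through rank-one updates.

We also borrow log-determinant accounting from linear bandits (Abbasi-Yadkori et al., 2011), score thresholds from selective sampling (Cesa-Bianchi et al., 2009), and determinant ratios as probabilities from volume sampling (Dereziński & Warmuth, 2018). To our knowledge, the threshold $\lambda_{\rm on}$ and the traveling-wave construction are new.

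## 2. Problem Formulation and Main Results

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb I[\cdot]$ for an indicator, $e_i$ for a standard basis vector, and $\succeq$ for the positive semidefinite (PSD) order. Logarithms are natural, and

$$\mathrm{kl}(p,c)=p\log\frac pc+(1-p)\log\frac{1-p}{1-c}.$$

Running times count real arithmetic operations.

### 2.2. Problem Formulation

Fix $0<c<p<1$ and a ridge $\lambda>0$. In round $t$, a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ arrives. An *online rule* chooses $z_t\in\{0,1\}$ before seeing $x_{t+1}$ and never revises it. The training set is $S_t=\{s\le t:z_s=1\}$. Contexts are *oblivious* if they are independent of the rule's randomness, as i.i.d. contexts are. They are *adaptive* if $x_t$ may depend on $z_1,\dots,z_{t-1}$.

### 2.3. Coverage and Budget Constraints

We say that **coverage** holds at time $t$ if

$$\lambda I+\sum_{s\in S_t}x_sx_s^\top\succeq c\,\Big(\lambda I+\sum_{s\le t}x_sx_s^\top\Big).\tag{1}$$

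Coverage ensures that ridge confidence widths computed from $S_t$ are at most $c^{-1/2}$ times those computed from all the data. With $\mu=(1-c)\lambda$, it is equivalent to

$$N_t:=\sum_{s\le t}(z_s-c)\,x_sx_s^\top\succeq-\mu I.\tag{2}$$

In particular, a split that has coverage for one ridge has it for every larger ridge.

The **hard budget** at time $t$ is $|S_t|\le pt$. A randomized rule meets the **soft budget** if

$$\mathbb P(U\subseteq S_t)\le p^{|U|}\qquad\text{for all }t\text{ and all }U\subseteq[t].\tag{3}$$

Independent coins of bias $p$ satisfy (3) with equality.

### 2.4. Main Results

Define

$$\lambda_{\rm on}(c,p)=\frac{p-c}{p(1-c)\left(e^{\mathrm{kl}(p,c)/p}-1\right)},\qquad \lambda_{\rm off}(c,p)=\frac{c}{p-c},$$

and put $\mu_{\rm on}=(1-c)\lambda_{\rm on}$ and $\mu_{\rm off}=(1-c)\lambda_{\rm off}$.

**Theorem 2.1** (Hard Budget). *If $\lambda\ge\lambda_{\rm on}$, a deterministic online rule satisfies coverage and the hard budget at all times, in every dimension and on every context sequence. It uses $O(d^2)$ operations per round.*

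**Theorem 2.2** (Matching Lower Bound). *Suppose $\lambda<\lambda_{\rm on}$. There are constants $q>p$, $K$, $n$, $T_0$ and $\delta_0>0$, depending only on $(c,p,\lambda)$, such that the following hold.*

1. *For every $T$ and $d\ge n+T$, an adaptive adversary ensures that coverage at time $T$ implies $|S_T|\ge qT-K$.*
2. *For some distribution on the unit ball of $\mathbb R^{n+T_0}$, every online rule run on i.i.d. contexts violates coverage or the hard budget at time $T_0$ with probability at least $\delta_0$. The rule may be randomized and may know the distribution.*

Part 1 applies even if the rule knows $T$ and is judged only at time $T$. Part 2 shows that below $\lambda_{\rm on}$, one cannot satisfy both constraints throughout $[T]$ with failure probability $1/T$ once $T$ is large.

**Theorem 2.3** (Soft Budget and Hindsight).

1. *If $\lambda\ge\lambda_{\rm off}$, a randomized online rule with $O(d^2)$ operations per round satisfies coverage surely at all times, and meets the soft budget on oblivious contexts. In particular, every sequence of length $T$ has a subset of size at most $pT$ with coverage.*
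2. *If $\lambda<\lambda_{\rm off}$, then for every large $T$ some sequence in $\mathbb R^{T+1}$ has no such subset.*

For $p=1/2$ we have $e^{\mathrm{kl}(p,c)/p}=1/(4c(1-c))$, which gives the following.

**Corollary 2.4** (Half-Samples). *For $p=1/2$,*

$$\lambda_{\rm on}=\frac{4c}{1-2c}=2\lambda_{\rm off}.$$

*Equivalently, under the hard budget, the largest fraction $c$ that ridge $\lambda$ guarantees in all dimensions is $\frac{\lambda}{2\lambda+4}$ online and $\frac{\lambda}{2\lambda+2}$ in hindsight.*

For general $p$, the ratio $\lambda_{\rm on}/\lambda_{\rm off}$ tends to $2$ as $c\to p$. It tends to $(1-p)^{-(1-p)/p}\in(1,e)$ as $c\to0$.

## 3. Splitting the Sample by Determinant Scores

Both rules track the slack in (2) and score each context by how much it threatens that slack.

---

**Algorithm 1** Online Sample Splitting

**Input:** $0<c<p<1$, Mode $\in\{\text{Hard},\text{Soft}\}$.

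**Initialize:** $\mu\leftarrow\mu_{\rm on}$ in Hard mode, $\mu\leftarrow\mu_{\rm off}$ in Soft mode, and $C_0\leftarrow I_d/\mu$.

**For** $t=1,2,\dots$:

1. **Score:** Set $\ell_t\leftarrow x_t^\top C_{t-1}x_t+(1-\|x_t\|_2^2)/\mu$ and $\pi_t\leftarrow c+c(1-c)\ell_t$.
2. **Decide:** In Hard mode, set $z_t\leftarrow\mathbb I[\pi_t>p]$. In Soft mode, draw $\omega_t$ uniformly from $[0,1)$ and set $z_t\leftarrow\mathbb I[\pi_t>\omega_t]$.
3. **Update:** Set $C_t\leftarrow C_{t-1}-\dfrac{(z_t-c)\,C_{t-1}x_tx_t^\top C_{t-1}}{1+(z_t-c)\ell_t}$.

---

For the analysis, fix any horizon $T$ and pad each context to unit length with a private coordinate:

$$y_t=\Big(x_t,\sqrt{1-\|x_t\|_2^2}\;e_t\Big)\in\mathbb R^{d+T},\qquad H_t=\mu I+\sum_{s\le t}(z_s-c)\,y_sy_s^\top.$$

**Lemma 3.1** (Determinant Identity). *In both modes, for all $t\in[T]$, we have $H_t\succ0$, $\ell_t=y_t^\top H_{t-1}^{-1}y_t$, and*

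$$\frac{\det H_t}{\det H_{t-1}}=\begin{cases}\pi_t/c,&z_t=1,\\ (1-\pi_t)/(1-c),&z_t=0.\end{cases}\tag{4}$$

The proof is in Appendix A. The top-left block of $H_t$ is $\mu I+N_t$, so **coverage always holds**. It remains to control the size of $S_t$.

Algorithm 1 can replace the splitting step in the estimator of Hu et al. (2026). It never looks at $m_t$, so the split is fixed once we condition on the contexts and the coins. The table gives the ridge $\lambda$ required for the two inequalities used in that paper. Here $p=1/2$, $G_S=\sum_{s\in S}x_sx_s^\top$, and $\Sigma$ is the full ridge covariance. The second row is (2) with $c=1/4$ and $\mu=\lambda/4$.

| Inequality | Previous ridge | Hard mode | Soft mode |
|---|---|---|---|
| $\lambda I+G_S\succeq\Sigma/9$ (their Lemmas 3.1, D.8) | $18$, offline | $4/7$ | $2/7$ |
| $\frac\lambda2I+G_S\succeq\Sigma/4$ (their Lemma 3.2) | $16\log(d/\delta)$ | $6$ | $3$ |

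All four new entries are optimal. They sharpen the splitting step but do not change the $\tilde O$ regret rates built on it.

## 4. The Threshold Rule and the Hard Budget Setting

### 4.1. Upper Bound

By (4), each selection raises $\det H_t$ by a definite factor, and each rejection lowers it by a bounded factor. On the other hand, a matrix with few positive updates and a given trace cannot have a large determinant. Put $g=1-c/p$, so that $\mu=\mu_{\rm on}$ is characterized by

$$p\log(1+g/\mu)=\mathrm{kl}(p,c).\tag{5}$$

**Lemma 4.1** (Two Bounds on the Determinant). *In Hard mode, with $k=|S_t|$,*

$$\underbrace{k\log\frac pc+(t-k)\log\frac{1-p}{1-c}}_{L(k,t)}\ \le\ \log\det\frac{H_t}{\mu}\ \le\ \underbrace{k\Big(\log\big(1+\tfrac g\mu\big)-\frac g{\mu+g}\Big)+\frac{k-ct}{\mu+g}}_{R(k,t)}.$$

The proof is in Appendix B.1.

*Proof of Theorem 2.1.* Both $L$ and $R$ are linear forms in $(k,t)$. By (5) and $pg=p-c$, both equal $\mathrm{kl}(p,c)$ at $(p,1)$. Hence $L-R=\kappa\,(k-pt)$ for a constant $\kappa$. Evaluating at $(0,1)$ gives

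$$\kappa p=\log\frac{1-c}{1-p}-\frac{c}{\mu+g}.$$

This is positive, because

$$\frac c{\mu+g}=\frac cg\Big(1-e^{-\mathrm{kl}(p,c)/p}\Big)\le\frac{c\,\mathrm{kl}(p,c)}{p-c}\le\frac{p-c}{1-c}<\log\frac{1-c}{1-p}.\tag{6}$$

The three inequalities use $1-e^{-u}\le u$, the bound $\mathrm{kl}(p,c)\le\frac{(p-c)^2}{c(1-c)}$, and $\log u>1-1/u$ for $u>1$. Lemma 4.1 gives $L-R\le0$, so $k\le pt$. Coverage follows from Lemma 3.1. □

Nearly the same constant holds for updates of any rank. This covers batches of impressions and, through block-diagonal matrices, several designs that share one split.

**Proposition 4.2** (Arbitrary Rank). *Replace $x_tx_t^\top$ in (1) by any PSD matrix $X_t$ with $\operatorname{tr}X_t\le1$. A deterministic online rule maintains coverage and the hard budget with*

$$\lambda=\frac{p-c}{(1-c)\,\mathrm{kl}(p,c)}\le\lambda_{\rm on}+\frac12.$$

The proof is in Appendix B.2.

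### 4.2. Lower Bound via a Traveling Wave

We look for a state that the rule's decision can translate but cannot deform. Fix $q\in(c,1)$ and $n\ge2$, and set

$$h=\frac{c}{qn},\qquad\alpha=qh,\qquad\beta=(1-q)h,\qquad g_q=1-\frac cq.$$

**Lemma 4.3** (Traveling Wave). *There are numbers $a_1<\dots<a_n=0$ and a unit vector $w\in\mathbb R^n$ such that, for $D=\operatorname{diag}(a_1,\dots,a_n)$:*

1. *$D-c\,ww^\top$ has eigenvalues $a_1-\alpha,\dots,a_n-\alpha$;*
2. *$D+(1-c)\,ww^\top$ has eigenvalues $a_1+\beta,\dots,a_{n-1}+\beta$ and $\beta+g_q$.*

**Lemma 4.4** (Width of the Wave). *For any such configuration, $W=|a_1|$ satisfies*

$$W\ge\frac{g_q}{\exp\big((\mathrm{kl}(q,c)+n^{-1/3})/q\big)-1}-2n^{-1/3}.$$

*The right side tends to $\mu_{\rm on}(c,q)$ as $n\to\infty$.*

The adversary keeps presenting $w$ in the current eigenbasis. A rejection moves the whole wave down by $\alpha$. A selection moves it up by $\beta$ and ejects the top eigenvalue, which the adversary replaces with an unused coordinate. The wave therefore drifts down unless the rule selects a fraction $q$ of the contexts.

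An unused coordinate has eigenvalue zero, so it can serve as a replacement only while the top of the wave is nonnegative. The bottom of the wave can thus be driven to $-W$, which is why the width determines the threshold. Appendices B.3–B.5 prove the two lemmas and Theorem 2.2.

## 5. Splitting under the Soft Budget

In Soft mode, (4) makes $\det H_t$ behave as the likelihood ratio between the rule and coins of bias $c$. This yields a supermartingale for each set of rounds.

**Lemma 5.1** (Determinant Supermartingale). *Fix the contexts and $U\subseteq[T]$, and let $P_t=(1-c)\sum_{s\in U,\,s>t}y_sy_s^\top$. In Soft mode,*

$$M_t=\mathbb I\big[U\cap[t]\subseteq S_t\big]\;c^{\,|U\setminus[t]|}\;\frac{\det(H_t+P_t)}{\det H_t}$$

*is a nonnegative supermartingale.*

Comparing $M_T$ with $M_0$ gives (3). The training size then concentrates from above as it would for independent coins.

**Corollary 5.2** (Size of the Training Set). *On oblivious contexts, Soft mode satisfies*

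$$\mathbb P(|S_t|\ge pt+b)\le e^{-2b^2/t}\qquad\text{for all }b\ge0.$$

*If $\lambda>\lambda_{\rm off}(c,p)$, put $\eta=p-c-c/\lambda>0$ and run Soft mode with $p-\eta$ in place of $p$. Then coverage holds with ridge $\lambda$, and*

$$\mathbb P\big(\exists t\ge1:\ |S_t|\ge pt+b\big)\le\frac{e^{-4\eta b}}{2\eta^2}.$$

Thus, on oblivious contexts, randomization and an allowance of $O_\eta(\log(1/\delta))$ extra samples suffice for any ridge above $\lambda_{\rm off}$. By Theorem 2.2, no fixed allowance takes a deterministic rule below $\lambda_{\rm on}$, since the adversary can simulate that rule in advance. The proofs for this section and for Theorem 2.3 are in Appendix C.

## Conclusion and Perspective

The split needed for competing-bid estimation can be maintained online with one rank-one update per impression. We determined the optimal dimension-free ridge for doing so, under both hard and soft budgets. In a fixed dimension a smaller ridge may suffice. Remark B.1 bounds the possible saving under the hard budget by $O(d^{-1/4})$, and we do not know its true order.

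## Impact Statement

This work is a mathematical study of a data-splitting step. It uses no data, and we foresee no direct societal risk.

## A. Proof Details of Section 3

*Proof of Lemma 3.1.* We show by induction that $H_t\succ0$ and that $C_t$ is the top-left $d\times d$ block of $H_t^{-1}$. Both statements hold at $t=0$.

The private coordinate of $y_t$ has not been used before round $t$, so it is an eigenvector of $H_{t-1}$ with eigenvalue $\mu$. Therefore $y_t^\top H_{t-1}^{-1}y_t=\ell_t$, and the first $d$ coordinates of $H_{t-1}^{-1}y_t$ are $C_{t-1}x_t$.

The matrix determinant lemma gives $\det H_t/\det H_{t-1}=1+(z_t-c)\ell_t$. This is (4), because

$$\pi_t=c\big(1+(1-c)\ell_t\big),\qquad 1-\pi_t=(1-c)(1-c\ell_t).$$

If $z_t=1$, then $H_t\succeq H_{t-1}\succ0$. If $z_t=0$, then $\pi_t<1$ in either mode, so $c\ell_t<1$ and $H_t=H_{t-1}-c\,y_ty_t^\top\succ0$. Finally, the update of $C_t$ is the top-left block of the Sherman–Morrison formula for $H_t^{-1}$. □

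## B. Proof Details of Section 4

### B.1. Proof of Lemma 4.1

In Hard mode, $\pi_s>p$ in selected rounds and $\pi_s\le p$ in the others. Multiplying (4) over $s\le t$ gives the lower bound.

For the upper bound, let $\nu_1,\nu_2,\dots$ be the eigenvalues of $H_t-\mu I$. All of them exceed $-\mu$. Their sum is $k-ct$, because each $y_s$ is a unit vector. At most $k$ of them are positive, because $H_t-\mu I\preceq\sum_{s\in S_t}y_sy_s^\top$.

Let $\gamma=\log(1+g/\mu)-g/(\mu+g)\ge0$. For $\nu>0$, the tangent line at $g$ gives

$$\log(1+\nu/\mu)\le\gamma+\frac{\nu}{\mu+g}.$$

For $-\mu<\nu\le0$,

$$\log(1+\nu/\mu)\le\frac\nu\mu\le\frac\nu{\mu+g}.$$

Summing over the eigenvalues gives $\log\det(H_t/\mu)\le k\gamma+(k-ct)/(\mu+g)$. □

### B.2. Proof of Proposition 4.2

Take $\mu=(p-c)/\mathrm{kl}(p,c)$. Define $H_t$ with $Y_t=X_t\oplus(1-\operatorname{tr}X_t)e_te_t^\top$ in place of $y_ty_t^\top$. Set $\ell_t=\operatorname{tr}(H_{t-1}^{-1}Y_t)$, and select when $c+c(1-c)\ell_t>p$.

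A PSD matrix $Z$ of trace $\ell$ satisfies $\det(I+(1-c)Z)\ge1+(1-c)\ell$. If $c\ell<1$, it also satisfies $I-cZ\succ0$ and $\det(I-cZ)\ge1-c\ell$. Applying these facts to $Z=H_{t-1}^{-1/2}Y_tH_{t-1}^{-1/2}$ shows that $H_t\succ0$ and

$$L(k,t)\le\log\det(H_t/\mu)\le\operatorname{tr}(H_t/\mu-I)=(k-ct)/\mu.$$

The two outer forms agree at $(p,1)$. Their difference is therefore $\kappa'(k-pt)$, where

$$\kappa'p=\log\frac{1-c}{1-p}-\frac{c\,\mathrm{kl}(p,c)}{p-c}>0$$

by (6). Hence $k\le pt$.

Finally, with $u=\mathrm{kl}(p,c)/p$,

$$\lambda-\lambda_{\rm on}=\frac g{1-c}\Big(\frac1u-\frac1{e^u-1}\Big)\le\frac12,$$

since $g\le1-c$ and $\frac1{e^u-1}+\frac12=\frac12\coth\frac u2\ge\frac1u$. □

### B.3. Proof of Lemma 4.3

Let

$$\mathcal A=\{a\in\mathbb R^n:\ a_n=0,\ \ a_{i+1}-a_i\ge h\text{ for }i<n\}.$$

For $a\in\mathcal A$, write $\Phi(u)=\det(D-uI)=\prod_j(a_j-u)$. For any vector $w$ and scalar $\theta$,

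$$\det(D+\theta ww^\top-uI)=\Phi(u)\Big(1+\theta\sum_i\frac{w_i^2}{a_i-u}\Big).\tag{7}$$

**Step 1: Choosing $w$.** For any $a\in\mathcal A$, partial fractions give

$$\frac{\Phi(u+\alpha)}{\Phi(u)}=\prod_j\Big(1-\frac\alpha{a_j-u}\Big)=1-c\sum_i\frac{w_i^2}{a_i-u},\qquad w_i^2:=\frac\alpha c\prod_{j\ne i}\Big(1-\frac\alpha{a_j-a_i}\Big).$$

Each $w_i^2$ is positive because $|a_j-a_i|\ge h>\alpha$. Comparing the coefficients of $1/u$ at infinity gives $\|w\|_2^2=n\alpha/c=1$. By (7), this $w$ satisfies part 1.

**Step 2: Equations for part 2.** Let $\Phi_+(u)=\det(D+(1-c)ww^\top-uI)$. Since (7) is affine in $\theta$,

$$\Phi(u)=c\,\Phi_+(u)+(1-c)\,\Phi(u+\alpha).\tag{8}$$

Thus $a_i+\beta$ is a root of $\Phi_+$ exactly when $\Phi(a_i+\beta)=(1-c)\Phi(a_i+h)$. Suppose all gaps exceed $h$, so that $\Phi(a_i+h)\ne0$. In the ratio $\Phi(a_i+\beta)/\Phi(a_i+h)$, the factor $j=i$ equals $\beta/h=1-q$. The condition therefore reads

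$$E_i(a):=\prod_{j\ne i}\Big(1+\frac{\alpha}{a_j-a_i-h}\Big)=\rho,\qquad\text{where }\rho:=\frac{1-c}{1-q}>1.\tag{9}$$

**Step 3: Solving (9) for all $i<n$.** On $\mathcal A$, the factors of $E_i$ with $j>i$ lie in $(1,\infty]$, and those with $j<i$ lie in $[1-q/2,1)$. Each factor is decreasing in $a_j-a_i$. The map $E_i:\mathcal A\to(0,\infty]$ is continuous, and it is infinite exactly when $a_{i+1}-a_i=h$.

Let

$$\mathcal K=\{a\in\mathcal A:\ E_i(a)\ge\rho\text{ for all }i<n\}.$$

This set is closed and contains the point whose gaps all equal $h$. It is also bounded, since

$$1<\rho\le E_i(a)\le\Big(1+\frac\alpha{a_{i+1}-a_i-h}\Big)^n$$

bounds every gap. Choose $a\in\mathcal K$ minimizing $\sum_ia_i$.

Suppose $E_i(a)>\rho$ for some $i<n$, and take the least such $i$. If $i>1$, then $E_{i-1}(a)=\rho$ is finite, so $a_i-a_{i-1}>h$. We may therefore lower $a_i$ slightly without leaving $\mathcal A$. By continuity, $E_i$ stays above $\rho$. For $j\ne i$, the value $E_j$ does not decrease, because only $a_i-a_j$ changes and it decreases. This contradicts minimality.

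Hence (9) holds for all $i<n$. In particular every $E_i$ is finite, so all gaps exceed $h$, as Step 2 required.

**Step 4: The last eigenvalue.** We have found $n-1$ distinct eigenvalues $a_i+\beta$ of $D+(1-c)ww^\top$. By the trace, the remaining one is

$$1-c-(n-1)\beta=\beta+1-c-\frac{c(1-q)}q=\beta+g_q.\qquad\square$$

### B.4. Proof of Lemma 4.4

By part 2 of Lemma 4.3,

$$\Phi_+(u)=\Big(1+\frac{g_q}{\beta-u}\Big)\Phi(u-\beta).$$

Let $\varepsilon=n^{-1/3}$ and $u=a_1-\alpha-\varepsilon$. The first factor is then $J=1+g_q/(W+h+\varepsilon)$, and $\Phi$ is positive at $u-\beta$, $u$ and $u+\alpha$. By (8) and the weighted AM–GM inequality,

$$\Phi(u)=q\cdot\frac cq\,J\,\Phi(u-\beta)+(1-q)\cdot\frac{1-c}{1-q}\,\Phi(u+\alpha)\ \ge\ e^{-\mathrm{kl}(q,c)}J^q\,\Phi(u-\beta)^q\,\Phi(u+\alpha)^{1-q}.$$

With $f=\log\Phi$, this says

$$q\log J-\mathrm{kl}(q,c)\le f(u)-qf(u-\beta)-(1-q)f(u+\alpha).$$

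Expand the right side around $u$. The first-order terms cancel because $q\beta=(1-q)\alpha$. On $(-\infty,a_1-\varepsilon]$ we have $|f''|\le n/\varepsilon^2$. Since $\alpha,\beta\le h\le1/n$, the right side is at most $nh^2/(2\varepsilon^2)\le n^{-1/3}$.

Thus $J\le\exp\big((\mathrm{kl}(q,c)+n^{-1/3})/q\big)$. Solving for $W$ and using $h+\varepsilon\le2n^{-1/3}$ proves the bound. Its limit is $\mu_{\rm on}(c,q)$, by (5) with $q$ in place of $p$. □

### B.5. Proof of Theorem 2.2

Here $\mu=(1-c)\lambda<\mu_{\rm on}(c,p)$. By continuity, choose $q\in(p,1)$ with $\mu<\mu_{\rm on}(c,q)$. By Lemma 4.4, choose $n$ so that the wave has width $W\ge\mu$. Put $K=\mu/h$.

**Part 1: Adaptive Contexts.** If coverage ever fails, the adversary plays zero vectors from then on, so coverage also fails at time $T$. Until then, it maintains the following invariant. Let

$$V_t=\operatorname{span}(e_1,\dots,e_{n+t}),\qquad r_t=W+h\,(|S_t|-qt).$$

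The invariant is that $x_1,\dots,x_t\in V_t$, and that some $Q_t\in\mathbb R^{d\times n}$ with orthonormal columns in $V_t$ satisfies

$$Q_t^\top N_tQ_t\preceq D+r_tI.\tag{10}$$

At $t=0$ we take $Q_0=(e_1,\dots,e_n)$, which works because $D+WI\succeq0$.

Suppose the invariant and coverage hold at time $t$. The $(1,1)$ entry of (10), together with (2), gives $-\mu\le a_1+r_t=r_t-W$. Therefore

$$|S_t|\ge qt-K\qquad\text{and}\qquad r_t\ge W-\mu\ge0.\tag{11}$$

If $t<T$, the adversary plays the unit vector $x_{t+1}=Q_tw$. After the rule's decision,

$$Q_t^\top N_{t+1}Q_t\preceq D+(z_{t+1}-c)\,ww^\top+r_tI.$$

Let $O$ be an orthogonal matrix that diagonalizes $D+(z_{t+1}-c)ww^\top$, with the eigenvalues in increasing order.

- **Case $z_{t+1}=0$.** Here $r_{t+1}=r_t-\alpha$. By part 1 of Lemma 4.3, $Q_{t+1}=Q_tO$ satisfies (10).

- **Case $z_{t+1}=1$.** Here $r_{t+1}=r_t+\beta\ge0$. Let $Q_{t+1}$ consist of the first $n-1$ columns of $Q_tO$, followed by $e_{n+t+1}$. Since $N_{t+1}e_{n+t+1}=0$, the matrix $Q_{t+1}^\top N_{t+1}Q_{t+1}$ is block diagonal. By part 2 of Lemma 4.3, its first block is at most $\operatorname{diag}(a_1,\dots,a_{n-1})+r_{t+1}I$. Its last entry is $0\le a_n+r_{t+1}$. So (10) holds.

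If coverage holds at time $T$, it held at all earlier times, and (11) gives $|S_T|\ge qT-K$.

**Part 2: I.I.D. Contexts.** Fix an integer $T_0>K/(q-p)$, and fix a deterministic version of the adversary for horizon $T_0$. Against it, every sequence of decisions violates coverage or the hard budget at time $T_0$.

The adversary's decision tree contains at most $2^{T_0}$ distinct vectors. Draw the contexts independently and uniformly from these. Given the past, each draw equals the adversary's next vector with probability at least $2^{-T_0}$. The first $T_0$ draws therefore all do so with probability at least $\delta_0=2^{-T_0^2}$. □

**Remark B.1** (Finite Dimension). Fix $(c,p)$ and let $\lambda=\lambda_{\rm on}-\zeta$ with $\zeta>0$ small. Since $\mu_{\rm on}(c,\cdot)$ is smooth, we can take $q-p=\Theta(\zeta)$. Lemma 4.4 then allows $n=O(\zeta^{-3})$, so $K=O(\zeta^{-3})$ and $n+T_0=O(\zeta^{-4})$. In dimension $d$, the optimal ridge for deterministic rules under the hard budget thus lies between $\lambda_{\rm on}-O(d^{-1/4})$ and $\lambda_{\rm on}$.

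## C. Proof Details of Section 5

### C.1. Proof of Lemma 5.1

Condition on the first $t-1$ decisions. If $M_{t-1}=0$, then $M_t=0$, so assume $M_{t-1}>0$.

**Case 1: $t\in U$.** A rejection gives $M_t=0$. A selection gives $H_t+P_t=H_{t-1}+P_{t-1}$ and lowers the exponent of $c$ by one, so $M_t=M_{t-1}/\pi_t$ by (4). A selection has probability $\min\{1,\pi_t\}$, so the conditional mean of $M_t$ is at most $M_{t-1}$.

**Case 2: $t\notin U$.** Now $P_t=P_{t-1}$. Let

$$\pi'=c+c(1-c)\,y_t^\top(H_{t-1}+P_t)^{-1}y_t.$$

Since $P_t\succeq0$, we have $\pi'\le\pi_t$. Applying the determinant lemma to the numerator and the denominator gives

$$\frac{M_t}{M_{t-1}}=\begin{cases}\pi'/\pi_t,&z_t=1,\\(1-\pi')/(1-\pi_t),&z_t=0.\end{cases}$$

If $\pi_t<1$, this ratio has mean $\pi'+(1-\pi')=1$. If $\pi_t\ge1$, the round is selected surely and the ratio is at most $1$. □

### C.2. Proof of Theorem 2.3

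**Part 1.** Coverage follows from Lemma 3.1. Condition on the contexts, which is legitimate because they are oblivious. By Lemma 5.1 and Hadamard's inequality for the Gram matrix of the unit vectors $(y_s)_{s\in U}$,

$$\mathbb P(U\subseteq S_T)=\mathbb E[M_T]\le M_0=c^{|U|}\det\Big(I+\frac{P_0}{\mu_{\rm off}}\Big)\le\Big(c+\frac{c(1-c)}{\mu_{\rm off}}\Big)^{|U|}=p^{|U|}.$$

The horizon $T$ was arbitrary, so (3) holds. Taking singletons gives $\mathbb E|S_T|\le pT$, so some outcome has $|S_T|\le pT$.

**Part 2.** Let $\mu=(1-c)\lambda<\mu_{\rm off}$. Since $\mu_{\rm off}=c(1-c)/(p-c)>c$, we can choose $\mu'$ with $\max\{\mu,c\}<\mu'<\mu_{\rm off}$. Put $\tau=1-\mu/\mu'\in(0,1)$, and in the basis $e_0,\dots,e_T$ let

$$x_t=\sqrt\tau\,e_0+\sqrt{1-\tau}\,e_t.$$

Take any subset of size $k\le pT$, and write $\theta_t=z_t-c$. Consider the vector

$$v=e_0-\sqrt{\frac\tau{1-\tau}}\ \sum_{t=1}^T\frac{\theta_t}{\mu'+\theta_t}\,e_t,$$

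for which $v^\top x_t=\sqrt\tau\,\mu'/(\mu'+\theta_t)$. Using $\mu=(1-\tau)\mu'$,

$$v^\top(\mu I+N_T)v=\mu+\tau\mu'\sum_{t=1}^T\frac{\theta_t}{\mu'+\theta_t}=\mu+\tau\mu'\,\frac{\mu'(k-cT)-c(1-c)T}{(\mu'+1-c)(\mu'-c)}.$$

The numerator is at most $-(p-c)(\mu_{\rm off}-\mu')T$. For large $T$ the quadratic form is therefore negative for every such subset, and (2) fails. □

### C.3. Proof of Corollary 5.2

We use the standard expansion of Panconesi & Srinivasan (1997). For $u\ge0$, property (3) and Hoeffding's lemma give

$$\mathbb E\,e^{u|S_t|}=\sum_{U\subseteq[t]}(e^u-1)^{|U|}\,\mathbb P(U\subseteq S_t)\le(1-p+pe^u)^t\le e^{upt+u^2t/8}.$$

Markov's inequality with $u=4b/t$ proves the first claim.

For the second, note that $\lambda_{\rm off}(c,p-\eta)=\lambda$, so coverage holds. Applying the first claim with $p-\eta$ in place of $p$ and summing over $t$ gives

$$\sum_{t\ge1}e^{-2(\eta t+b)^2/t}\le e^{-4\eta b}\sum_{t\ge1}e^{-2\eta^2t}\le\frac{e^{-4\eta b}}{2\eta^2}.\qquad\square$$
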